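# Stability of Multi-resource Network Slicing: What Does Protection Cost?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tenants of a shared network want protection from each other's traffic, and its operator wants to carry every load the resources can support. Zheng and de Veciana proposed Share Constrained Slicing (SCS) to meet both aims. They stated that, with equal weights inside each slice, it is stable whenever every resource has load below one. We show that this statement is false: with $R$ resources, the load up to which stability is guaranteed is exactly $1/R$.

We then obtain the intended conclusion by changing the weights. Each slice spreads at most its share over the classes whose users have waited longest, without using traffic parameters. For Poisson arrivals and first-come first-served service within classes, proportionally fair SCS with these weights is stable whenever all loads are below one, for all workload distributions with finite mean. Even in overload, it carries all the traffic of each slice that fits within its share. For exponential workloads, a variant with a parameter $\tau$ keeps the users of a slice strictly within its share waiting at most $\tau$ plus an exponentially tailed excess, whatever the other slices offer. It gives up a fraction $O(1/\tau)$ of the capacity, with a constant depending on the shares and arrival rates. On a two-resource network, no policy achieves a better order.

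## I. Introduction

Network slicing lets several tenants draw on common connectivity and computing resources. A static partition protects each tenant but leaves capacity unused. Fair sharing among individual users is efficient, but a tenant with many users can crowd out the others.

The efficiency of user-level sharing is well understood. With exponential workloads, weighted $\alpha$-fair and max-min fair networks are stable whenever all resource loads are below one [2], [3]. This extends to phase-type workloads for proportional fairness [4] and to general workloads for max-min fairness [5]. In these results the weight of a class grows with its backlog, so they give no protection.

Zheng and de Veciana [1] fix the total weight of each slice at its share and divide it equally among the slice's users. Their main stability result [1, Theorem 6] asserts that loads below one still suffice. Other work points to a tension between the two aims. Strict priorities can reduce the stability region [2], and scaling down the weight of a surging class can prevent it from draining [6]. Trade-offs between isolation and efficiency have also been studied for static allocation [7] and for slice provisioning [8]. We know of no earlier correction of the theorem in [1], nor of a rule with share-bounded weights that has been proved both protective and stable at all loads below one.

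*Contributions:* The theorem of [1] cannot be strengthened as stated, because it fails. We determine the load it can guarantee and give a replacement. Arrivals are Poisson throughout.

1. With exponential workloads and any $\alpha\in(0,\infty]$, the sharp load guarantee for the rule of [1] is $1/R$ (Theorem 1). For $\alpha=1$, letting lightly backlogged slices withhold part of their share does not repair the rule (Theorem 2).
2. Our main result concerns $\alpha=1$ with *age-based weights*, which never exceed the shares, and first-come first-served service within classes. The network is stable at all loads below one, for all finite-mean workloads. At any load, a slice that fits within its share has all its traffic carried (Theorem 3).
3. With exponential workloads, a variant gives each slice strictly within its share a delay guarantee $\tau+O(1)$ at a capacity loss $O(1/\tau)$ (Theorem 4). On a two-resource network this order is optimal among all policies (Theorem 5 and Corollary 1).

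Several ingredients come from earlier work. Weights based on head-of-line delay, and their normalization by the square root of the delay, appear in wireless scheduling [9], [10]. Neely [11] uses such delays to obtain a utility–delay trade-off of the same shape as Theorem 4. Our potential is Nesterov's smoothing of the maximum [12]. Theorem 1 builds on the priority example of [2], and Theorem 2 uses an oscillation of Rybko–Stolyar type [13]. Theorem 5 is in the spirit of the delay lower bounds of Berry and Gallager [14].

*Paper organization:* Section II defines the allocation rules and Section III gives their static properties. Section IV treats stability, Section V quantifies the cost of protection, and Section VI concludes.

## II. Resource sharing in network slicing

There are $R$ resources of unit capacity and finitely many slices. Slice $v$ has a share $s_v>0$, with $\sum_v s_v=1$, and its own finite set of user classes $\mathcal C^v$. Let $\mathcal C=\bigcup_v\mathcal C^v$ and $s_{\min}=\min_v s_v$. Serving class $c$ at unit rate takes an amount $d_c^r\ge0$ of resource $r$, and $\bar d_c:=\max_r d_c^r>0$. A vector $\phi\ge 0$ of class rates is feasible if
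$$L(\phi):=\max_r\sum_c d_c^r\phi_c\le1 .$$

**Definition 1 ($\alpha$-SCS [1]).** Given class weights $q_c\ge0$, the $\alpha$-SCS allocation maximizes $\sum_{c:q_c>0}q_c^\alpha\phi_c^{1-\alpha}/(1-\alpha)$ over feasible $\phi$. For $\alpha=1$ the objective is $\sum_{c:q_c>0} q_c\log\phi_c$. For $\alpha=\infty$ the allocation is weighted max-min fair.

Every class of positive weight uses a saturated resource. For $\alpha<\infty$ there are prices $p_r\ge0$ such that
$$\phi_c=q_c\Big(\sum_r d_c^rp_r\Big)^{-1/\alpha}\quad\text{whenever } q_c>0. \tag{1}$$

The *equal intra-slice weights* of [1] are $q_c=s_vn_c/n^v$, where $n_c$ and $n^v$ count the users of class $c$ and of its slice $v$. An empty slice has weight zero.

Our weights use waiting times instead. The *age* $a_c$ of class $c$ is the time its oldest user has spent in the network, and is $0$ if the class is empty. Write $a^v=(a_c:c\in\mathcal C^v)$. For a real vector $x$ and $h>0$, put
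$$\pi_c(x,h)=(x_c-\theta)^+/h,$$
where $\theta\ge0$ is the smallest number for which $\sum_c(x_c-\theta)^+\le h$.

**Definition 2 (Age-based SCS).** Rates are given by $1$-SCS with weights
$$q_c=s_v\,\pi_c(a^v,h_v),\qquad c\in\mathcal C^v,$$
and each class serves its users in order of arrival. The threshold $h_v$ is of one of two kinds.

- *Global:* $h_v=f(\|a\|_\infty)$, where $f\ge1$ is nondecreasing and unbounded, and $f^2$ is $1$-Lipschitz.
- *Local:* $h_v=(\tau^2+\|a^v\|_\infty)^{1/2}$, where $\tau\ge1$.

Leftover capacity may go to classes of positive age and zero weight, by any measurable rule depending on the ages.

The total weight of slice $v$ is
$$Q_v=s_v\min\{1,\|a^v\|_1/h_v\}.$$
Thus a slice never exceeds its share, and it spends the whole share once one of its users has waited for a time $h_v$. In [1] an active slice always spends its whole share. The example in Section IV-B shows that this requirement has to be relaxed.

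## III. Static analysis

### A. Protection

For a vector $\rho$ indexed by classes, let $\rho^v$ agree with $\rho$ on $\mathcal C^v$ and vanish elsewhere.

**Lemma 1.** Let $\phi$ be a $1$-SCS allocation with $Q:=\sum_cq_c\le1$, and let $Q_v=\sum_{c\in\mathcal C^v}q_c$. Then $\phi_c\ge q_c/\bar d_c$, and for every positive vector $\rho$,
$$\sum_c q_c\frac{\phi_c}{\rho_c}\ge\frac{Q}{L(\rho)},\qquad \sum_{c\in\mathcal C^v}q_c\frac{\phi_c}{\rho_c}\ge\frac{Q_v^2}{L(\rho^v)}. \tag{2}$$

**Remark:** Protection is the reason for taking $\alpha=1$. Suppose two single-class slices have equal shares and different demands $d_c$ on one resource. By (1), they split it in proportion to $d_c^{1-1/\alpha}$. For $\alpha\ne1$, one of them gets less than its share.

*Proof:* Assume $Q>0$ and restrict sums to classes with $q_c>0$. First-order optimality gives $\sum_cq_c\psi_c/\phi_c\le Q$ for every feasible $\psi$. Taking $\psi$ equal to $1/\bar d_c$ on class $c$ and zero elsewhere gives the first claim. For any set $\mathcal S$ of classes, the Cauchy–Schwarz inequality gives
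$$\Big(\sum_{\mathcal S}q_c\Big)^2\le\Big(\sum_{\mathcal S}q_c\frac{\phi_c}{\rho_c}\Big)\Big(\sum_{\mathcal S}q_c\frac{\rho_c}{\phi_c}\Big).$$
Bound the last factor using $\psi=\rho/L(\rho)$ when $\mathcal S=\mathcal C$, and $\psi=\rho^v/L(\rho^v)$ when $\mathcal S=\mathcal C^v$. ∎

### B. A potential for the weights

For a fixed threshold, the age-based weights form a gradient. Define
$$\Phi(x,h)=\max\Big\{\langle x,\pi\rangle-\tfrac h2\|\pi\|_2^2:\ \pi\ge0,\ \textstyle\sum_c\pi_c\le1\Big\}.$$

**Lemma 2.** The function $\Phi$ is continuously differentiable, with $\nabla_x\Phi=\pi(x,h)$ and $-\frac12\le\partial_h\Phi\le0$. It satisfies $\Phi(x,h)=\Phi(x^+,h)$ and
$$(\|x\|_\infty-h/2)^+\le\Phi(x,h)\le\|x\|_\infty\quad\text{for }x\ge0. \tag{3}$$
Moreover,
$$h\,\|\pi(x,h)-\pi(x',h')\|_2\le\|x-x'\|_2+|h-h'|. \tag{4}$$

*Proof:* The Karush–Kuhn–Tucker conditions show that the unique maximizer is $\pi(x,h)$, with multiplier $\theta$. It vanishes on nonpositive coordinates, so $\Phi(x,h)=\Phi(x^+,h)$. Adding the first-order conditions for the maximizers $\pi,\pi'$ at two points gives
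$$h\|\pi'-\pi\|_2^2\le\langle x'-x-(h'-h)\pi',\ \pi'-\pi\rangle,$$
which implies (4). The envelope theorem gives $\nabla_x\Phi=\pi$ and $\partial_h\Phi=-\|\pi\|_2^2/2$. The upper bound in (3) is immediate. For the lower bound, test $0$ and the coordinate vectors. ∎

From now on, $V_v=\Phi(a^v,h_v)$ and $\pi_c=\pi_c(a^v,h_v)$ for $c\in\mathcal C^v$.

## IV. Elastic traffic model

### A. System model

Users of class $c$ arrive as a Poisson process of rate $\nu_c>0$. Their workloads are positive and i.i.d. with finite mean $1/\mu_c$, and $\rho_c=\nu_c/\mu_c$. All arrival processes and workloads are independent. Paths are right-continuous, and the network starts empty unless stated otherwise.

The network is *stable* if its busy period has finite mean. For exponential workloads and the weights of [1], this is positive recurrence of the user counts.

Let $Z_c(t)$ be the unfinished work of class $c$, and let $W=\sum_c\bar d_cZ_c$. Under all the weight rules considered here, some resource is saturated at almost every time the network is nonempty. Therefore
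$$W\text{ is drained at rate }\sum_c\bar d_c\phi_c\ge1\text{ while it is positive.} \tag{5}$$

### B. Instability of equal intra-slice weights

Workloads are exponential in this subsection. The assertion of [1, Theorem 6] is that equal intra-slice weights give stability whenever $L(\rho)<1$.

*Example:* Take two resources and three single-class slices with equal shares. The demands are $d_0=(1,1)$, $d_1=(1,0)$ and $d_2=(0,1)$. Workloads have mean one, and $\rho_1=\rho_2=1/8$. Thus $L(\rho)<1$ means $\rho_0<7/8$.

If class $0$ and $k\ge1$ other classes are active, then $\phi_0=1/(1+k^{1/\alpha})\le1/2$. So classes $1$ and $2$ receive rate at least $1/2$ whenever they are active. Compare them with two independent queues of speed $1/2$: both are active for at most a fraction $1/16$ of the time. The total service rate is at most $2$ at such times and at most $1$ otherwise, so its long-run average is at most $17/16$. Work arrives at rate $\rho_0+1/4$.

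Hence the backlog grows linearly for $13/16<\rho_0<7/8$ and every $\alpha\in(0,\infty]$. Each slice has only one class, so no other way of dividing the full share can help.

**Theorem 1.** Consider $\alpha$-SCS with equal intra-slice weights, for any $\alpha\in(0,\infty]$.

(a) The network is stable if $\sum_c\bar d_c\rho_c<1$, and in particular if $L(\rho)<1/R$.

(b) Suppose all $d_c^r$ are positive, each slice has one class, and $\sum_c\bar d_c\rho_c>1$. Then there are shares for which the backlog grows linearly.

Consequently, $1/R$ cannot be replaced in (a) by any larger number.

*Proof:* By (5), $W$ is at most the workload of an M/G/1 queue with load $\sum_c\bar d_c\rho_c\le R\,L(\rho)$. This proves (a).

For (b), number the classes and make the share of class $c$ proportional to $\epsilon^c$, where $0<\epsilon<1$. Let $D$ be the ratio of the largest demand entry to the smallest, and let $c^*$ be the active class of lowest index. By (1), every other active class has $\phi_c\le\epsilon D^{1/\alpha}\phi_{c^*}$. This also holds for $\alpha=\infty$, where the rates are proportional to the weights because every class uses every resource. Since $\bar d_{c^*}\phi_{c^*}\le1$, in every state
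$$\sum_c\bar d_c\phi_c\le1+|\mathcal C|\,\epsilon D^{1+1/\alpha}.$$
For small $\epsilon$ this is less than $\sum_c\bar d_c\rho_c$, so $W$ grows linearly.

Finally, take $R$ classes with $d_c^c=1$, $d_c^r=\delta\in(0,1)$ for $r\ne c$, and $\rho_c=(1+\delta)/R$. Part (b) applies, and $L(\rho)\to1/R$ as $\delta\to0$. ∎

In these networks, capacity is lost because a slice with very few users claims its full weight. The next result shows that removing this effect is not enough.

**Theorem 2.** Let $\alpha=1$. There is a network with two resources, two slices of equal share, four classes and $L(\rho)<13/15$ that is transient under every rule of the form
$$q_c=b_v(n)\,n_c/n^v,\qquad 0<b_v(n)\le s_v,$$
for which $b_v(n)=s_v$ whenever $n^v\ge g(\|n\|_1)$, with some $g(x)=o(x)$.

**Remark:** The argument in [1] has two gaps. It computes weights from the fluid state, although a slice of zero fluid mass has full weight whenever it has one user. It also bounds its Lyapunov function by comparing integrands against $dx_c$, which has no fixed sign. The example exploits the first gap. The proof below exhibits growing oscillations at fluid scale.

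*Proof:* Each slice has a long class and a short class. Their demands are $(1,\frac1{10})$ and $(0,1)$ in slice 1, and $(\frac1{10},1)$ and $(1,0)$ in slice 2. Long classes have $\mu_c=1$ and $\rho_c=1/3$. Short classes have $\mu_c=\Lambda$ and $\rho_c=\sigma:=1/2-\eta$. Here $\eta=10^{-4}$ and $\Lambda$ is a sufficiently large absolute constant. Thus $L(\rho)=13/15-\eta$.

*Step 1: reduction to fluid paths.* Let $\kappa=10^{-10}$. An *$M$-state* has $M$ users in one long class and at most $\kappa M$ in each other class. Construct the chain from eight independent unit-rate Poisson processes, run at speeds $\nu_c$ and $\mu_c\phi_c$. Let $G(M,\gamma)$ be the event that all eight stay within $\gamma M$ of their means on $[0,8\Lambda M]$. By Kolmogorov's inequality, it fails with probability at most $64\Lambda/(\gamma^2M)$.

We claim that for some $\gamma>0$ and all large $M$, on $G(M,\gamma)$ the chain goes from any $M$-state to an $M'$-state with $M'\ge1.2M$, without emptying. Given the claim, the failure probabilities of successive rounds sum to less than one if the first $M$ is large. The irreducible chain is then transient.

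If the claim fails, take failing paths with $M\to\infty$ and $\gamma\to0$. By symmetry, assume that the $M$ users belong to slice 1. Divide time and space by $M$. Cumulative service is Lipschitz, so a subsequence converges uniformly on $[0,8]$. The limiting long and short populations $x_i,y_i$ of slice $i$, and their service rates $\phi_i,\psi_i$, satisfy
$$\dot x_i=\tfrac13-\phi_i,\qquad \dot y_i=\Lambda(\sigma-\psi_i),\qquad x_1(0)=1,\quad x_2(0),y_1(0),y_2(0)\le\kappa .$$
Where $x_i+y_i>0$, slice $i$ spends its full share in the approximating paths. The weight of its long class then converges locally uniformly to $q_i=x_i/(2(x_i+y_i))$. Hence, almost everywhere and with $j=3-i$:

- (F1) $\phi_i+\phi_j/10+\psi_j\le1$, with equality if $y_j>0$.
- (F2) If $x_i+y_i>0$, then $\phi_i\ge q_i$ and $\psi_i\ge\frac12-q_i$.
- (F3) If $x_1>0$ and $x_2+y_2>0$, then $\phi_2\le10q_2/q_1$.

Equality holds in (F1) because an active short class saturates its only resource. Property (F2) follows from Lemma 1. Property (F3) follows from (1), since $p_1+p_2/10\le10(p_1/10+p_2)$ and $\phi_1\le1$.

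By (F2), $y_i$ decreases when $y_i>x_i/(2\eta)$. Therefore, for $t'\le t$,
$$y_i(t)\le\max\Big\{y_i(t'),\ \max_{[t',t]}x_i/(2\eta)\Big\}. \tag{6}$$
Since $x_i\le4$ on $[0,8]$, we have $y_i\le B:=2/\eta$ there.

*Step 2: slice 1 drains while slice 2 grows.* Let $T$ be the first time that $y_1\ge2\eta x_1$. On $[0,T)$ we have $x_1>0$ and $\phi_1\ge q_1\ge\sigma$, so $T<7$.

We first show that $x_2>0$ almost everywhere on $[0,T)$. At almost every time with $x_2=0$, we have $\phi_2=1/3$. If $y_2>0$, this contradicts (F3). If $y_2=0$, then $\psi_2=\sigma$, and resource 1 carries at least $2\sigma+1/30>1$, contradicting (F1).

Suppose $t<T$ and $y_2<124x_2$. Then $q_2>1/250$, so (F1) and (F2) give
$$\psi_2\le1-\sigma-\tfrac1{2500}=\sigma-2\eta .$$
For large $\Lambda$, the quantity $124x_2-y_2$ therefore decreases at rate at least $\eta\Lambda$ while it is positive. It follows that $y_2\ge124x_2$ on $[t_0,T)$, where $t_0=124\kappa/(\eta\Lambda)$.

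On this interval (F3) gives $\phi_2\le1/12$, so $\dot x_2\ge1/4$. Also, whenever $y_1>0$ there, (F1) gives $\psi_1\ge1-\frac1{12}-\frac1{10}$, so $\dot y_1\le-\Lambda/4$.

Up to time $t_0$ we have $y_1\le\kappa+\Lambda t_0/2<\eta$. Hence $y_1<\eta$ on $[0,T]$, which forces $x_1(T)<1/2$ and thus $T>1/2$. For large $\Lambda$, $y_1$ reaches zero before time $1/2$ and stays there until $T$. So $x_1(T)=y_1(T)=0$.

Integrating (F1) for resource 1 gives
$$T\ge1+T/3+\sigma T-B/\Lambda .$$
For large $\Lambda$ this yields $T\ge5.9$, and so $x_2(T)\ge(T-t_0)/4\ge1.4$.

*Step 3: the roles switch.* While $y_2>0$, (F1) shows that $x_1+y_2/\Lambda$ decreases at rate at least $\frac9{10}-\frac13-\frac12=\frac1{15}$. Its value at $T$ is at most $B/\Lambda$. So the first time $T'\ge T$ with $y_2(T')=0$ satisfies $T'\le T+15B/\Lambda<8$. On $[T,T']$ we have $x_1\le B/\Lambda$, and (6) gives $y_1\le B/(2\eta\Lambda)$.

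For large $\Lambda$, then, $x_2\ge1.3$ on $[T,T']$, and the other three coordinates are at most $\kappa$ at time $T'$. The limit path does not vanish on $[0,T']$. By uniform convergence, the approximating paths eventually have the claimed property, a contradiction. ∎

### C. Stability of age-based weights

We now allow arbitrary workload distributions with finite mean.

**Theorem 3.** Consider age-based SCS with a global threshold, for any demands and shares.

(a) If $L(\rho)<1$, the network is stable.

(b) If $L(\rho^v)\le s_v$, then $\mathbb E\|a^v(t)\|_\infty=o(t)$, whatever the value of $L(\rho)$.

**Remark:** The condition in (a) is also necessary, since the work at each resource dominates that of an M/G/1 queue with the same load. Part (b) implies that a slice whose traffic fits in its static partition has throughput equal to its offered traffic. The rule uses neither $\nu_c$, $\mu_c$ nor individual workloads, and $f$ may grow arbitrarily slowly.

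The proof shows that in an unstable network the weights would vary slowly, so that the randomness of the traffic would average out. This takes two lemmas.

**Lemma 3.** If age-based SCS, with either threshold, is not stable, then for every $M$,
$$\int_0^t\mathbb P(\|a(u)\|_\infty\le M)\,du=o(t).$$

*Proof:* The network regenerates when it empties. Idle periods have finite mean and busy periods have infinite mean, so the expected fraction of time spent empty tends to zero. Let $\nu=\sum_c\nu_c$. By (5),
$$\mathbb P(W(u+J)=0)\ge e^{-\nu J}\,\mathbb P(W(u)\le J).$$
Thus $\int_0^t\mathbb P(W(u)\le J)\,du=o(t)$ for each $J$. If $\|a(u)\|_\infty\le M$, then $W(u)$ is at most the weighted work that arrived in $[u-M,u]$. The probability that this work exceeds $J$ tends to zero as $J\to\infty$, uniformly in $u$. ∎

**Lemma 4.** Suppose that age-based SCS with a global threshold is not stable, and define
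$$\mathcal E_v(t)=\sup_{0\le t_0\le t}\Big\{V_v(t)-V_v(t_0)-\int_{t_0}^t\sum_{c\in\mathcal C^v}\pi_c\Big(1-\frac{\phi_c}{\rho_c}\Big)du\Big\}.$$
Then $\mathbb E\,\mathcal E_v(t)=o(t)$.

*Proof:* The age of a nonempty class grows at unit rate and jumps down at departures. Fill in each jump with a straight segment, taking simultaneous departures one at a time. This turns the path of $a$ on $[0,t]$ into a continuous curve. Each coordinate rises by at most $t$ and falls by no more than it rises, so the curve has $\ell_1$-length at most $2|\mathcal C|t$. Write $\mathrm{TV}_t$ for total variation along the curve, and $h$ for the common threshold.

*Step 1: the weights vary slowly.* Since $f^2$ is $1$-Lipschitz, $h$ changes by at most $1/(2h)$ per unit length. By (4), each $\pi_c$ changes by at most $2/h$ per unit length. The part of the curve outside $K=\{\|a\|_\infty\le M\}$ therefore contributes at most $4|\mathcal C|t/f(M)$ to either variation.

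Suppose the curve meets $K$ during the time interval $[n,n+1]$. From that point until time $n+1$ its length is at most $|\mathcal C|(M+2)$. Moreover, $\|a\|_\infty\le M+2$ throughout $[n+1,n+2]$. So the expected length of the curve inside $K$ is at most
$$|\mathcal C|(M+2)\int_0^{t+2}\mathbb P(\|a(u)\|_\infty\le M+2)\,du,$$
which is $o(t)$ by Lemma 3. Letting $M\to\infty$ gives
$$\mathbb E\,\mathrm{TV}_t(h)=o(t),\qquad\mathbb E\,\mathrm{TV}_t(\pi_c)=o(t). \tag{7}$$

*Step 2: averaging over blocks of users.* By Lemma 2 and the chain rule along the curve,
$$V_v(t)-V_v(t_0)\le\sum_{c\in\mathcal C^v}\Big(\int_{t_0}^t\pi_c\,du-F_c\Big)+\tfrac12\mathrm{TV}_t(h). \tag{8}$$
Here $F_c$ is the integral of $\pi_c$, with respect to length, over the segments of the class-$c$ departures in $(t_0,t]$.

Fix $c$ and an integer $m$. Let $S_k$ be the workload of the $k$th user of class $c$, and let $\xi_k$ be the gap between its arrival and the next arrival of that class. Its departure changes $a_c$ to $(a_c-\xi_k)^+$. Group the users into consecutive blocks of $m$. With sums taken over block $j$, set
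$$\Xi_j=\sum\xi_k,\qquad\Sigma_j=\sum S_k/\rho_c,\qquad\zeta_j=\Big|\Xi_j-\frac m{\nu_c}\Big|+\Big|\Sigma_j-\frac m{\nu_c}\Big|.$$
Both $\xi_k$ and $S_k/\rho_c$ have mean $1/\nu_c$. By the law of large numbers in $L^1$, $\mathbb E\zeta_1=o(m)$.

Cut the curve at the end of the segment for the last departure of each block. Users are served in order of arrival, so the class-$c$ service and departures in piece $j$ are exactly those of block $j$. On a complete piece, let $\pi_c$ have minimum $\ell_j$ and maximum $\ell_j+\omega_j\le1$.

The piece contributes at most $(\ell_j+\omega_j)\Sigma_j$ to $\int\pi_c\phi_c/\rho_c\,du$. It contributes at least $\ell_j\Xi_j$ to $F_c$: either each jump has its full length $\xi_k$, or $a_c$ reaches zero and $\ell_j=0$. The first contribution exceeds the second by at most $\zeta_j+\omega_jm/\nu_c$.

At most two pieces lie only partly in $(t_0,t]$. For each of them the excess is at most $\Sigma_j\le\zeta_j+m/\nu_c$. Let $J_t$ count the blocks whose first user has arrived by time $t$; later blocks have received no service. Uniformly in $t_0$,
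$$\int_{t_0}^t\pi_c\frac{\phi_c}{\rho_c}\,du-F_c\le\sum_{j\le J_t}\zeta_j+\frac m{\nu_c}\big(2+\mathrm{TV}_t(\pi_c)\big). \tag{9}$$

The event $\{J_t\ge j\}$ depends only on arrival gaps preceding block $j$, so it is independent of $\zeta_j$. Hence the sum in (9) has mean at most $(\nu_ct/m+1)\,\mathbb E\zeta_1$. Combine (7)–(9), divide by $t$, and let first $t$ and then $m$ tend to infinity. ∎

*Proof of Theorem 3:* (a) Suppose the network is not stable. Take $t_0=0$ in Lemma 4, multiply by $s_v$ and sum over slices. The first inequality in (2) gives
$$0\le\sum_vs_v\,\mathbb EV_v(t)\le-\Big(\frac1{L(\rho)}-1\Big)\int_0^t\mathbb EQ(u)\,du+o(t).$$
For $x\ge f(0)+1$ we have $f(x)^2\le f(0)^2+x\le x^2$. So whenever $\|a\|_\infty\ge f(0)+1$, the slice holding the oldest user spends its whole share, and $Q\ge s_{\min}$. By Lemma 3 the integral is at least $s_{\min}t-o(t)$. This contradicts $L(\rho)<1$.

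(b) If the network is stable, every age is at most the elapsed part of the current regeneration cycle. This is at most $t$ and is $o(t)$ almost surely, which gives the claim.

Otherwise, let $t_0$ be the supremum of the times $u\le t$ with $Q_v(u)<s_v$. At those times $\|a^v(u)\|_\infty\le f(t)$. Ages have no upward jumps, so (3) gives $V_v(t_0)\le f(t)$. On $(t_0,t]$ we have $Q_v=s_v$, and the second inequality in (2) gives
$$\sum_{c\in\mathcal C^v}\pi_c\Big(1-\frac{\phi_c}{\rho_c}\Big)\le1-\frac{s_v}{L(\rho^v)}\le0. \tag{10}$$
Thus $V_v(t)\le f(t)+\mathcal E_v(t)$. By (3), $\|a^v(t)\|_\infty\le\frac32f(t)+\mathcal E_v(t)$. Since $f(t)=O(\sqrt t)$, Lemma 4 completes the proof. ∎

## V. Protection versus capacity

Theorem 3 protects throughput. A tenant may also want a delay guarantee that does not depend on the other tenants' load. We now determine what this costs.

### A. An achievable trade-off

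**Theorem 4.** Consider age-based SCS with the local threshold and exponential workloads. Put
$$\Gamma=\frac1{s_{\min}}\sum_vs_v\sum_{c\in\mathcal C^v}\Big(\frac1{\nu_c}+\frac12\Big).$$

(a) The network is stable if $L(\rho)<\tau/(\tau+\Gamma)$.

(b) If $L(\rho^v)<s_v$, then for all $t,x\ge0$ and $c\in\mathcal C^v$,
$$\mathbb P\big(\|a^v(t)\|_\infty>\tau+x\big)\le Ce^{-\gamma x},\qquad\mathbb EZ_c(t)\le\rho_c\tau+C .$$
The constants $C,\gamma>0$ depend only on the share, demands and traffic parameters of slice $v$.

**Remark:** The constants do not depend on $\tau$, and the other slices may be overloaded. Each slice computes its weights from its own ages alone. With exponential workloads, the users of a class may also share its rate equally, as in [1], provided that each departure erases the oldest recorded arrival time of that class. The recorded ages and the user counts then have the same law as here.

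*Proof:* Let $\mathcal F_t$ be generated by the first arrival time of each class, the departures up to time $t$, and the gaps $\xi_k$ following the users who have departed by then. The ages and rates are adapted. A gap $\xi_k$ has no effect on them before user $k$ leaves. Hence class-$c$ departures have intensity $\mu_c\phi_c$, and each reveals a fresh exponential gap $\xi$ of rate $\nu_c$.

For a locally Lipschitz function $F$ of the ages, let $\mathcal AF$ be its time derivative between departures plus the expected rate of change due to departures. Ages are bounded on bounded time intervals, so
$$\mathbb EF(t)-F(0)=\int_0^t\mathbb E\,\mathcal AF\,du .$$

Between departures $h_v$ does not decrease, so $V_v$ grows at rate at most $\sum_{c\in\mathcal C^v}\pi_c$. A departure from class $c\in\mathcal C^v$ lowers $h_v^2$ by at most $\xi$, and hence lowers $h_v$ by at most $\xi/h_v$. By Lemma 2, the resulting jump of $V_v$ satisfies
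$$|\Delta V_v|\le\xi,\qquad\Delta V_v\le-\pi_c\xi+\frac{\xi^2+\xi}{2h_v}.$$
Departures from other slices do not change $V_v$. Therefore
$$\mathcal AV_v\le\sum_{c\in\mathcal C^v}\pi_c\Big(1-\frac{\phi_c}{\rho_c}\Big)+\frac1{h_v}\sum_{c\in\mathcal C^v}\frac{\phi_c}{\rho_c}\Big(\frac1{\nu_c}+\frac12\Big). \tag{11}$$

(a) Work served cannot exceed work arrived, so $\mathbb E\int_0^t\phi_c\,du\le\rho_ct$. Multiply (11) by $s_v$, sum and integrate. Using (2) and $h_v\ge\tau$,
$$0\le-\Big(\frac1{L(\rho)}-1\Big)\int_0^t\mathbb EQ\,du+\frac{s_{\min}\Gamma}{\tau}\,t .$$
We have $Q\ge s_{\min}$ whenever $\|a\|_\infty\ge\tau+1$. If the network were not stable, Lemma 3 would give $1/L(\rho)-1\le\Gamma/\tau$, contrary to the hypothesis.

(b) Define
$$\delta=\frac{s_v}{L(\rho^v)}-1,\qquad B=\sum_{c\in\mathcal C^v}\frac{1/\nu_c+1/2}{\rho_c\bar d_c},\qquad b=\frac{\tau+1}2+\Big(\frac{2B}\delta\Big)^2 .$$
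Since $\phi_c\le1/\bar d_c$, the last term of (11) is at most $B/h_v$. In particular, $\mathcal AV_v\le1+B$ at all times.

If $Q_v<s_v$, then $\|a^v\|_1<h_v$. This gives $h_v^2<\tau^2+h_v$, so $h_v<\tau+1$ and
$$V_v=\|a^v\|_2^2/(2h_v)<(\tau+1)/2 .$$
Thus $V_v\ge b$ implies $Q_v=s_v$. It also implies $h_v\ge\sqrt{V_v}\ge2B/\delta$. By (10) and (11), $\mathcal AV_v\le-\delta/2$ whenever $V_v\ge b$.

Let $G=e^{\eta(V_v-b)}$ with $0<\eta\le\frac12\min_{c\in\mathcal C^v}\nu_c$. The inequality $e^z-1\le z+z^2e^{|z|}/2$ and the bound $|\Delta V_v|\le\xi$ give
$$\mathcal AG\le G\,(\eta\,\mathcal AV_v+C_0\eta^2),$$
where $C_0$ depends only on slice $v$. Choose $\eta$ so that also $C_0\eta\le\delta/4$. Then
$$\mathcal AG\le-\tfrac{\eta\delta}4G+\eta(1+B+\delta/2).$$
Since $G(0)\le1$, it follows that $\mathbb EG(t)\le4(1+B+\delta/2)/\delta$ for all $t$.

If $\|a^v\|_\infty=\tau+x$ with $x\ge0$, then $h_v\le\tau+(1+x)/2$. By (3), $V_v\ge\tau/2+(3x-1)/4$. Markov's inequality now gives the tail bound with $\gamma=3\eta/4$.

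Finally, given $\mathcal F_t$, the remaining workload of the oldest class-$c$ user is exponential, and the number of users behind it is Poisson with mean $\nu_ca_c(t)$. Hence $\mathbb EZ_c(t)\le1/\mu_c+\rho_c\,\mathbb Ea_c(t)$, which gives the second bound. ∎

### B. A lower bound for all policies

**Theorem 5.** Suppose that $L(\rho)<1$ and that the workload $S_c$ of each class has a finite fourth moment. Let $\epsilon_r=1-\sum_cd_c^r\rho_c$. For $\beta\in\mathbb R^R$, put
$$b_c=\sum_r\beta_rd_c^r,\qquad\bar\epsilon=\sum_r|\beta_r|\epsilon_r,\qquad m_k=\sum_c\nu_cb_c^k\,\mathbb ES_c^k .$$
Assume $m_2>0$ and $64\,\bar\epsilon^{\,2}m_4\le m_2^3$. Then every feasible policy under which $Z_c(t)/t\to0$ in probability for all $c$ satisfies
$$\liminf_{t\to\infty}\frac1t\int_0^t\sum_c|b_c|\,\mathbb EZ_c(u)\,du\ \ge\ \frac{m_2}{64\,\bar\epsilon}.$$

**Remark:** The policy may know the traffic parameters, the workloads and the future arrivals. The entries of $\beta$ may have either sign. When several resources are nearly full, one may be able to make $b_c=0$ for all unprotected classes, and the backlog then falls on the protected ones.

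*Proof:* Let $A_c(t)$ be the class-$c$ work that has arrived by time $t$, and let $I_r(t)$ be the cumulative unused capacity of resource $r$. Then
$$\sum_cd_c^rZ_c(t)=\sum_cd_c^r\big(A_c(t)-\rho_ct\big)-\epsilon_rt+I_r(t).$$
Since $Z_c\le A_c$, uniform integrability gives $\mathbb EZ_c(t)=o(t)$. Hence $\mathbb EI_r(t)/t\to\epsilon_r$.

Put $Y=\sum_cb_cZ_c$ and $X(t)=\sum_cb_c(A_c(t)-\rho_ct)$. Each $I_r$ is nondecreasing, so for $T>0$,
$$|X(u+T)-X(u)|\le|Y(u)|+|Y(u+T)|+\bar\epsilon T+\sum_r|\beta_r|\big(I_r(u+T)-I_r(u)\big).$$
Take expectations and average over $u\in[0,t]$, using $\int_0^t(I_r(u+T)-I_r(u))\,du\le T\,I_r(t+T)$. If $\ell$ denotes the lower limit in the statement, we obtain
$$\mathbb E|X(T)|\le2\ell+2\bar\epsilon T .$$

Choose $T=m_2/(64\bar\epsilon^{\,2})$, so that $T\ge m_4/m_2^2$. The centered compound Poisson variable $X(T)$ has second moment $m_2T$ and fourth moment $3m_2^2T^2+m_4T\le4m_2^2T^2$. By Hölder's inequality,
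$$\mathbb E|X(T)|\ge\frac{(\mathbb EX(T)^2)^{3/2}}{(\mathbb EX(T)^4)^{1/2}}\ge\frac{\sqrt{m_2T}}2=\frac{m_2}{16\,\bar\epsilon}.$$
Since $2\bar\epsilon T=m_2/(32\bar\epsilon)$, the result follows. ∎

**Corollary 1.** In the three-slice example of Section IV-B, let $0<\epsilon\le1/111$.

(a) Age-based SCS with the local threshold and $\tau=19/\epsilon$ is stable for all $\rho_0\le7/8-\epsilon$. For every $\rho_0$ and $t$, it satisfies $\mathbb E[Z_1(t)+Z_2(t)]\le5/\epsilon+C$, where $C$ is an absolute constant.

(b) At $\rho_0=7/8-\epsilon$, every policy whose backlog is $o(t)$ in probability satisfies
$$\liminf_{t\to\infty}\frac1t\int_0^t\mathbb E[Z_1(u)+Z_2(u)]\,du\ge\frac1{256\,\epsilon}.$$

**Remark:** Slices 1 and 2 each have load $1/8$ and share $1/3$. Even so, no policy that is stable for all $L(\rho)<1$ can bound their mean backlog uniformly in the load of the remaining slice. Thus the full stability region of Theorem 3(a) and the uniform guarantee of Theorem 4(b) cannot in general hold for one policy.

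*Proof:* (a) If $\rho_0<3/4$, then $\sum_c\bar d_c\rho_c<1$, and (5) gives stability. If $3/4\le\rho_0\le7/8-\epsilon$, then $\Gamma\le17+\frac43+\frac12<19$ and $L(\rho)\le1-\epsilon<\tau/(\tau+19)$, so Theorem 4(a) applies. The backlog bound follows from Theorem 4(b).

(b) Apply Theorem 5 with $\beta=(1,-1)$. Then $(b_0,b_1,b_2)=(0,1,-1)$, $\bar\epsilon=2\epsilon$, $m_2=1/2$ and $m_4=6$. ∎

## VI. Conclusions and future work

Dividing each share equally among a slice's users guarantees stability only up to load $1/R$. Proportionally fair SCS with age-based weights recovers the whole stability region for Poisson arrivals and finite-mean workloads, and it protects the throughput of every slice that fits within its share. With exponential workloads, a delay guarantee of order $\tau$ costs a fraction $O(1/\tau)$ of the capacity, and this order is unavoidable already with two resources.

We have not treated general workloads with processor sharing inside classes, and the constants in Corollary 1 do not match. It also remains open whether the cheaper max-min allocation can attain the whole stability region with weights that use no traffic parameters and give each heavily backlogged slice exactly its share.
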